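# Collapse of global minima in $\ell_2$-regularized two-layer ReLU networks from a single Jensen inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay can leave the zero network as the only optimum of a training problem. Eshima and Yamada proved that this happens for wide two-layer ReLU networks with any convex loss, whenever the ratio of the weight decay to the output scaling grows as a power of the width. Their proof constructs a subgradient through the supporting hyperplane theorem. We prove the full theorem with one application of Jensen's inequality, using no subgradient, separation theorem or continuity argument. We also shorten their analysis of one-dimensional input. There, one sum-of-squares identity gives the global minima, and a change of coordinates shows that they form a point, a simplex or a sphere.

## 1 Introduction

Global minima of regularized two-layer ReLU networks are often studied through convex duality [3, 5, 8]. Eshima and Yamada [1] examined how these minima behave when the hyperparameters are powers of the width. Their main theorem gives a condition on the exponents under which zero is the unique global minimum at all large widths.

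Their proof bounds the network output by the squared norm of the parameters, and bounds the loss from below by an affine function. Most of the machinery goes into the second step, because the loss need not be differentiable. That step uses the continuity of convex functions, the closedness of the epigraph, the supporting hyperplane theorem, and an argument that the hyperplane is not vertical.

In this paper, we show that the affine bound is unnecessary. The origin is an explicit weighted average of the network output and $n$ signed coordinate vectors, and Jensen's inequality for this average suffices. The resulting proof has three displayed formulas and no lemmas. We then give short, independent proofs of the solution formulas, connectivity results and dimension formulas of [1] for one-dimensional input. Appendix A describes the origin of the ingredients.

**Problem Setting.** We follow the notation of [1]. A network of width $m$ with parameter $\theta=(u_j,\omega_j)_{j=1}^m\in\Theta=(\mathbb R^d\times\mathbb R)^m$ computes

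$$
f_\theta(x)=\frac1\alpha\sum_{j=1}^m (xu_j)_+\,\omega_j .
$$

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, and $f_\theta(X)\in\mathbb R^n$ is the vector of outputs. The objective is

$$
L_\ell(\theta)=\ell(\theta)+\frac\beta2\|\theta\|^2,\qquad \ell(\theta)=\tilde\ell(f_\theta(X)),\qquad \alpha=m^a,\quad \beta=m^{-\delta}.
$$

As in [1], neither $X$ nor $\tilde\ell$ depends on $m$. Norms without a subscript are Euclidean.

## 2 Global optima under width-dependent $\ell_2$-regularization

### 2.1 Collapse of global optima

The following statement contains Theorem 1 of [1].

**Theorem 1.** *Let $\tilde\ell:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex, and let $\ell$ be finite on $\Theta$. There is a constant $\lambda\ge0$, depending only on $X$ and $\tilde\ell$, such that*

$$
L_\ell(\theta)-L_\ell(0)\ \ge\ \frac{\alpha\beta-\lambda}{2\alpha}\,\|\theta\|^2\qquad\text{for all } m \text{ and } \theta. \tag{1}
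$$

*In particular, if $\delta<a$, then $\operatorname{argmin}_\Theta L_\ell=\{0\}$ for every $m>\lambda^{1/(a-\delta)}$.*

The proof is in Appendix B.1. It computes $\lambda$ from the norms of the inputs and $2n+1$ values of the loss. We do not try to optimize this constant, and the subgradient argument may give a smaller one.

The loss only has to be finite at outputs that a network can produce. This is the hypothesis stated in [1], although the subgradient lemma there assumes finiteness on all of $\mathbb R^n$.

### 2.2 Shape of global optima for one-dimensional input

Now let $d=1$, so that $\theta=(u,\omega)\in\mathbb R^m\times\mathbb R^m$, and consider

$$
L(\theta)=\frac12\|f_\theta(X)-Y\|^2+\frac\beta2\|\theta\|^2 .
$$

Write $\Theta^*(m)$ for its set of minimizers, and $\varphi^*(m)$ for the set of minimizers when $\beta$ is replaced by $0$.

For any vector $v$, put $v^P=\max(v,0)$ and $v^N=\min(v,0)$ entrywise. These two vectors are orthogonal and sum to $v$. The index $k$ always ranges over $\{P,N\}$. As in [1], we assume that both numbers $c_k=\langle X^k,Y\rangle$ are nonzero. Define

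$$
\gamma_k^0=\frac{\alpha c_k}{\|X^k\|^2},\qquad
\gamma_k^*=\frac{\alpha\operatorname{sign}(c_k)\,(|c_k|-\alpha\beta)_+}{\|X^k\|^2},\qquad
M^*=M^*(m)=\#\{k:\gamma_k^*\ne0\}.
$$

**Theorem 2** ([1, Theorems 2 and 3]). *For $m\ge2$,*

$$
\varphi^*(m)=\bigl\{(u,\omega):\ \langle u^k,\omega\rangle=\gamma_k^0\ \text{ for } k=P,N\bigr\}. \tag{2}
$$

*For $m\ge M^*$,*

$$
\Theta^*(m)=\Bigl\{(u,\omega):\ \|u^k\|^2=|\gamma_k^*|\ \text{ for } k=P,N,\quad \omega=\sum_k\operatorname{sign}(\gamma_k^*)\,u^k\Bigr\}. \tag{3}
$$

The width conditions can fail only at $m=1$. When they fail, the right-hand sides are empty, and [1] reports an empty solution set. Minimizers do exist in that case, so the conditions are necessary (see the remark in Appendix B.2).

#### 2.2.1 Connectivity

The connectivity proofs in [1] build paths that merge and permute neurons. We avoid these constructions by identifying the solution sets up to homeomorphism, written $\cong$. Let $\mathbb S^r$ and $\Delta^r$ denote the sphere and the simplex of dimension $r$.

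**Theorem 3.**

1. *If $M^*=0$, then $\Theta^*(m)=\{0\}$.*
2. *If $M^*=1$, then $\Theta^*(m)\cong\Delta^{m-1}$.*
3. *If $M^*=2$ and $m\ge2$, then $\Theta^*(m)\cong\mathbb S^{m-2}$.*
4. *If $m\ge2$, then $\varphi^*(m)\cong\mathbb S^{m-2}\times\mathbb R^m$.*

Thus $\varphi^*(m)$ has two components for $m=2$ and is path-connected for $m\ge3$. The set $\Theta^*(m)$ is finite for $m=M^*$ and path-connected for $m>M^*$.

Apart from the width-one correction above, these are Theorems 4 and 5 of [1]. The critical widths $\underline M$ and $\overline M$ used there are the first widths at which $M^*(m)\ge1$ and $M^*(m)=2$, and $M^*(m)$ is nondecreasing when $\delta>a$.

#### 2.2.2 Dimension

Following [1], let $\dim A$ be the largest dimension of an embedded $C^1$ submanifold contained in $A$.

**Proposition 4.** *For $m\ge2$, we have $\dim\varphi^*(m)=2m-2$. If also $M^*=2$, then $\dim\Theta^*(m)=m-2$, and every $\theta\in\Theta^*(m)$ satisfies $\|\theta\|^2=2(|\gamma_P^*|+|\gamma_N^*|)$.*

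If $\delta>a$, then $\alpha\beta\to0$, so $M^*=2$ at all large widths. Up to homeomorphism, regularization then removes the factor $\mathbb R^m$ from $\mathbb S^{m-2}\times\mathbb R^m$. This explains why it preserves connectivity while lowering the dimension by $m$.

## 3 Conclusion

The collapse theorem follows from one Jensen inequality and an elementary bound on the network output. For one-dimensional input, completing the square determines the global minima, and their connectivity can be read from their homeomorphism type. These results concern the objective function and do not address the differences between optimizers observed in [1].

## References

[1] H. Eshima and M. Yamada. Effects of width-dependent model hyperparameters and $\ell_2$-regularization on the loss landscape of two-layer ReLU networks. arXiv:2607.16720, 2026.

[2] P. Gressman. Convex functions on $\mathbb R^d$. Online analysis notes, University of Pennsylvania. www2.math.upenn.edu/~gressman/analysis/11-convex.html.

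[3] B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

[4] P. D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Computational Statistics & Data Analysis* 115:186–198, 2017.

[5] S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025. arXiv:2411.07729.

[6] T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.

[7] B. Neyshabur, R. Tomioka and N. Srebro. In search of the real inductive bias: on the role of implicit regularization in deep learning. arXiv:1412.6614, 2014.

[8] M. Pilanci and T. Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

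[9] A. W. Roberts and D. E. Varberg. Another proof that convex functions are locally Lipschitz. *American Mathematical Monthly* 81:1014–1016, 1974.

[10] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*, 2021.

[11] Y. Wang, Y. Hua, E. Candès and M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265, 2022.

# Appendix

## A Related Work

**Collapse of global minima.** The closest work is [1], and its proof is the simplest earlier one we know for arbitrary convex losses. For the squared loss, T. Kim [6, Theorem 46] finds the exact threshold at which zero becomes a global minimizer. Related optimality conditions come from the polar function of Haeffele and Vidal [3], who assume a differentiable loss, and from the convex dual of Pilanci and Ergen [8]. Our output bound (5) is a coordinatewise form of the bound in [1], and this use of the AM–GM inequality goes back at least to [7].

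**Estimates for convex functions.** Controlling a convex function by its values at finitely many surrounding points is a classical step in proving local Lipschitz continuity [9]. A local estimate with the same constant as our inequality (4) appears in [2]. We claim no novelty for this device. Our observation is that its one-sided form, which holds globally and takes one line, replaces the whole subgradient construction.

**Geometry of global minima.** The link between squared penalties on factors and an $\ell_1$ penalty on their product is well known [4, 7]. So is the splitting of a neuron according to weights in a simplex [11], which underlies Theorem 3(2). The merging and permutation arguments of [1] follow [5], which builds on [10]. We have not seen identity (6) or the sphere descriptions in Theorem 3 in earlier work on this problem.

## B Proofs for main

### B.1 Proofs for Subsection 2.1

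**Theorem 1 (restated).** *For convex $\tilde\ell$ with $\ell$ finite on $\Theta$, inequality (1) holds with $\lambda$ independent of $m$. If $\delta<a$, zero is the unique minimizer for $m>\lambda^{1/(a-\delta)}$.*

**Proof.** We may assume that $\tilde\ell$ is finite on $\mathbb R^n$. Indeed, the outputs of networks of all widths form the subspace $\operatorname{span}\{(Xu)_+:u\in\mathbb R^d\}$, on which $\tilde\ell$ is finite. Composing $\tilde\ell$ with the orthogonal projection onto this subspace does not change $\ell$. After subtracting a constant, we may also assume that $\tilde\ell(0)=0$.

Let $e_1,\dots,e_n$ be the standard basis, and put $K=\max_{i,\pm}|\tilde\ell(\pm e_i)|$ and $\lambda=K\sum_i\|x_i\|$.

Fix $\theta$ and write $z=f_\theta(X)$. Choose $v_i\in\{e_i,-e_i\}$ so that $z+\sum_i|z_i|v_i=0$. Dividing this equation by $1+\|z\|_1$ expresses $0$ as a convex combination of $z,v_1,\dots,v_n$. Jensen's inequality therefore gives

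$$
0\ \le\ \tilde\ell(z)+\sum_i|z_i|\,\tilde\ell(v_i)\ \le\ \tilde\ell(z)+K\|z\|_1. \tag{4}
$$

By the Cauchy–Schwarz and AM–GM inequalities,

$$
|z_i|\ \le\ \frac{\|x_i\|}{\alpha}\sum_j\|u_j\|\,|\omega_j|\ \le\ \frac{\|x_i\|}{2\alpha}\|\theta\|^2. \tag{5}
$$

Hence

$$
L_\ell(\theta)-L_\ell(0)=\tilde\ell(z)+\frac\beta2\|\theta\|^2\ \ge\ \frac{\alpha\beta-\lambda}{2\alpha}\|\theta\|^2 .
$$

This is positive for every $\theta\ne0$ once $\alpha\beta=m^{a-\delta}>\lambda$. ∎

**Remark.** Up to its constant, (4) is exactly the information about convex functions that the theorem requires. To see this, take $X=I_n$ and any width $m\ge n$ at which zero is optimal. Given $z\in\mathbb R^n$, set $u_i=\sqrt{\alpha|z_i|}\,e_i$ and $\omega_i=\operatorname{sign}(z_i)\sqrt{\alpha|z_i|}$ for $i\le n$, and set the other neurons to zero. Then $L_\ell(\theta)\ge L_\ell(0)$ reads $\tilde\ell(z)+\alpha\beta\|z\|_1\ge\tilde\ell(0)$.

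### B.2 Proofs for Subsection 2.2

**Theorem 2 (restated).** *Formula (2) holds for $m\ge2$, and formula (3) holds for $m\ge M^*$.*

**Proof.** Put $\gamma_k=\langle u^k,\omega\rangle$ and $q_k=\|X^k\|^2/\alpha^2>0$. Since $(Xu_j)_+=u_j^PX^P+u_j^NX^N$, we have $f_\theta(X)=\alpha^{-1}\sum_k\gamma_kX^k$. The orthogonality of $X^P$ and $X^N$ gives

$$
2L(\theta)=\|Y\|^2+\sum_k\Bigl(q_k\gamma_k^2-\frac{2c_k}{\alpha}\gamma_k\Bigr)+\beta\bigl(\|u\|^2+\|\omega\|^2\bigr).
$$

For $\beta=0$, this is a constant plus $\sum_kq_k(\gamma_k-\gamma_k^0)^2$. With one positive and one negative entry in $u$, we can choose $\omega$ to make both squares vanish. This proves (2).

For $\beta>0$, let $s_k$ be the point of $[-1,1]$ nearest to $c_k/(\alpha\beta)$. Then $c_k/\alpha=q_k\gamma_k^*+\beta s_k$, and completing the squares gives

$$
2L(\theta)=C+\sum_kq_k(\gamma_k-\gamma_k^*)^2+\beta\Bigl\|\omega-\sum_ks_ku^k\Bigr\|^2+\beta\sum_k(1-s_k^2)\|u^k\|^2, \tag{6}
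$$

where $C=\|Y\|^2-\sum_kq_k(\gamma_k^*)^2$. Every term after $C$ is nonnegative. The middle one vanishes exactly when $\omega=\sum_ks_ku^k$, in which case $\gamma_k=s_k\|u^k\|^2$. For each $k$, there are then two cases.

- If $\gamma_k^*\ne0$, then $s_k=\operatorname{sign}(\gamma_k^*)$. The remaining terms with index $k$ vanish exactly when $\|u^k\|^2=|\gamma_k^*|$.
- If $\gamma_k^*=0$, they vanish exactly when $s_k\|u^k\|^2=(1-s_k^2)\|u^k\|^2=0$, that is, when $u^k=0$.

So $2L\ge C$, with equality precisely on the set in (3). That set is nonempty for $m\ge M^*$, since one neuron suffices for each nonzero $\gamma_k^*$. ∎

**Remark (width one).** Let $m=1$. On each of the half-planes $u\ge0$ and $u\le0$, one of the $\gamma_k$ is identically zero. Its square term is then constant, and all other square terms above can be made to vanish together. Hence $L$ attains its minimum, with or without regularization.

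For example, take $X=(1,-1)^\top$, $Y=(2,2)^\top$ and $\alpha=\beta=1$. Then $M^*=2$ and the set in (3) is empty, but $L$ has the minimizers $(u,\omega)=(\pm1,1)$.

### B.3 Proofs for Subsection 2.2.1

**Theorem 3 (restated).** *For $m\ge M^*$, the set $\Theta^*(m)$ is $\{0\}$, a copy of $\Delta^{m-1}$, or a copy of $\mathbb S^{m-2}$, according as $M^*=0,1,2$. For $m\ge2$, $\varphi^*(m)\cong\mathbb S^{m-2}\times\mathbb R^m$.*

**Proof.** In (3), $\omega$ is a continuous function of $u$. We may therefore identify $\Theta^*(m)$ with $\{u:\|u^k\|^2=|\gamma_k^*|,\ k=P,N\}$.

*Part 1.* If $M^*=0$, then $u=0$, and so $\omega=0$.

*Part 2.* If only $\gamma_k^*$ is nonzero, all nonzero entries of $u$ have the sign specified by $k$. The map $y_j=u_j^2/|\gamma_k^*|$ is then a homeomorphism onto $\{y\ge0:\sum_jy_j=1\}$.

*Part 3.* Apply to each coordinate the homeomorphism of $\mathbb R$ given by

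$$
y_j=\begin{cases}u_j^2/|\gamma_P^*|, & u_j\ge0,\\ -u_j^2/|\gamma_N^*|, & u_j\le0.\end{cases}
$$

The constraints become $\|y^P\|_1=\|y^N\|_1=1$, or equivalently

$$
\sum_jy_j=0,\qquad \|y\|_1=2.
$$

Radial projection identifies this set with the Euclidean unit sphere of a hyperplane in $\mathbb R^m$, which is $\mathbb S^{m-2}$.

*Part 4.* The argument of Part 3 shows that $\Sigma=\{v\in\mathbb R^m:\|v^P\|=\|v^N\|=1\}\cong\mathbb S^{m-2}$.

Let $(u,\omega)\in\varphi^*(m)$. Both $u^k$ are nonzero because $\gamma_k^0\ne0$, so $u^k=e^{t_k}v^k$ for unique $v\in\Sigma$ and $t_P,t_N\in\mathbb R$. Formula (2) fixes the components $\langle\omega,v^k\rangle=\gamma_k^0e^{-t_k}$ and leaves free the part $\omega_\perp$ orthogonal to $v^P$ and $v^N$.

Put $w=\omega_\perp+\sum_kt_kv^k$. The continuous map $(u,\omega)\mapsto(v,w)$ from $\varphi^*(m)$ to $\Sigma\times\mathbb R^m$ has the continuous inverse

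$$
t_k=\langle w,v^k\rangle,\qquad u=\sum_ke^{t_k}v^k,\qquad \omega=w+\sum_k\bigl(\gamma_k^0e^{-t_k}-t_k\bigr)v^k .
$$

It is therefore a homeomorphism. ∎

### B.4 Proofs for Subsection 2.2.2

**Proposition 4 (restated).** *For $m\ge2$, $\dim\varphi^*(m)=2m-2$. If also $M^*=2$, then $\dim\Theta^*(m)=m-2$ and $\|\theta\|^2=2(|\gamma_P^*|+|\gamma_N^*|)$ on $\Theta^*(m)$.*

**Proof.** By Brouwer's invariance of domain, a nonempty open subset of $\mathbb R^p$ admits no continuous injection into $\mathbb R^r$ when $r<p$. The upper bounds on the dimensions therefore follow from Theorem 3.

For the lower bounds, restrict to the open set where $u_1>0$ and $u_2,\dots,u_m<0$. There, (2) expresses $\omega_1$ and $\omega_2$ as smooth functions of the other $2m-2$ coordinates. Likewise, (3) fixes $u_1$, lets $(u_2,\dots,u_m)$ range over a nonempty open part of a round sphere in $\mathbb R^{m-1}$, and makes $\omega$ a linear function of $u$. These sets are smooth submanifolds of dimensions $2m-2$ and $m-2$.

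Finally, (3) gives $\|\omega\|^2=\|u\|^2=|\gamma_P^*|+|\gamma_N^*|$. ∎
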